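# DIMENSION BOUNDS FOR THE FAILURE OF HO'S KKT HYPOTHESIS ON CLOSED NON-CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KKT theorems of Ho and of Sisarat, Wangkeeree and Lee replace convexity of the feasible set $K$ by a condition at one point $x$: every segment from $x$ to another point of $K$ meets $K$ again arbitrarily near $x$. We ask how small the set $E(K)$ of points violating this condition can be. If $K$ is closed and non-convex, with affine hull of dimension $d$, we prove
$$\dim_H E(K)\ge\min\{\dim_H K,\,d-1\},\qquad \dim_P E(K)\ge\tfrac{d-1}{d}\dim_P K$$
for the Hausdorff and packing dimensions. The first bound rests on Ren's radial projection theorem and can be attained for every value of $\dim_H K$. The second can be attained for $d\ge3$ and every value $0<\dim_P K\le d(d-2)/(2d-2)$. The bounds also measure the set of global minimizers missed by these KKT theorems, when the solution set is non-convex and the optimal level set is convex.

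*2020 Mathematics Subject Classification.* 90C26, 90C46, 52A30, 28A78.

*Key words and phrases.* Non-convex optimization, KKT conditions, radial projection, Hausdorff dimension, packing dimension.

## 1. Introduction

Consider, for continuous functions $f,g_1,\dots,g_m$ on $\mathbb R^n$, the problem
$$\text{(P)}\qquad \min f(x),\qquad x\in K:=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\}.$$
Put $L_f^<(x):=\{y:f(y)<f(x)\}$ and $L_f(x):=\{y:f(y)\le f(x)\}$.

Lasserre [8] showed that the Karush–Kuhn–Tucker (KKT) conditions characterize the minimizers of a differentiable problem with convex $f$ and convex $K$, whether or not the $g_i$ are convex. He assumed Slater's condition and that active gradients do not vanish. Dutta and Lalitha [2] and Martínez-Legaz [10] obtained non-smooth versions. Ho [7] then replaced convexity of $K$ by the following condition at the point $x\in K$ under test:
$$\text{for every } y\in K \text{ there are } t_j\downarrow0 \text{ with } x+t_j(y-x)\in K. \tag{1.1}$$
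Sisarat, Wangkeeree and Lee [16] extended Ho's theorem to tangentially convex data. Under Slater's condition, non-degeneracy at $x$ and (1.1), a global minimizer $x$ is a KKT point. Conversely, a non-trivial KKT point is a global minimizer if $L_f^<(x)$ is convex and has $x$ in its closure. Condition (1.1) is also used in [6], under the name of near convexity at $x$.

These theorems say nothing at the points of
$$E(K):=\{x\in K:\ (1.1)\text{ fails at }x\}.$$
It is elementary that a closed set $K$ is convex exactly when $E(K)=\emptyset$. How small can $E(K)$ be when $K$ is not convex? More to the point for (P), how many global minimizers must the theorems miss? The second question forces us to ask the first for arbitrary closed sets, even when the data are smooth and Slater's condition holds (Example 3.9).

Let $K$ be closed and non-convex, and let $d$ be the dimension of its affine hull. We obtain the following answers.

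- We have $\dim_H E(K)\ge\min\{\dim_H K,d-1\}$. Apart from $\dim_HE(K)\le\dim_HK$, there is no other relation between these two dimensions. In particular, (1.1) fails on a subset of full Hausdorff dimension whenever $\dim_HK\le d-1$.
- For packing dimension that statement is false. It is replaced by $\dim_PE(K)\ge(1-1/d)\dim_PK$, which is sharp for $d\ge3$ and $0<\dim_PK\le d(d-2)/(2d-2)$.

The points of $E(K)$ are linearly accessible in the sense of Nikodym [12]. For all linearly accessible points of a compact set, a bound like the first follows from the Marstrand–Mattila projection theorem [11]. The difficulty here is that the segment of access must end in $K$, so only projections from points of $K$ are available. The required projection theorem is due to Orponen, Shmerkin and Wang [14] in the plane and to Ren [15] in $\mathbb R^n$. It gives the first bound quickly when $K$ contains no segment; our argument reduces the general case to it. The packing results do not use that theorem. They use the Loomis–Whitney inequality [9] and grids placed at sparse scales, a device known from the study of projections and packing dimension [5]. We know of no earlier dimension estimate for $E(K)$.

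Section 2 collects notation and tools. Section 3 contains the two bounds, the constructions that attain them, and the application to (P).

## 2. Preliminaries

We write $\operatorname{co}A$ and $\operatorname{aff}A$ for the convex and affine hulls of $A$, and $[x,y]$, $(x,y)$ for closed and open segments. A $k$-*plane* is an affine subspace of dimension $k$. The *radial projection* from $x$ is
$$\pi_x(y):=\frac{y-x}{\|y-x\|},\qquad y\ne x.$$
It is locally Lipschitz. On an affine subspace not containing $x$ it is a diffeomorphism onto its image.

Let $\mathcal H^k$ denote Hausdorff outer measure and $\overline{\dim}_B$ upper box dimension. The packing dimension $\dim_PA$ is the infimum of $\sup_i\overline{\dim}_BA_i$ over countable covers of $A$ by bounded sets $A_i$. We use these standard facts [4, 11].

- Both $\dim_H$ and $\dim_P$ are monotone and countably stable, and $\dim_H\le\dim_P$.
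- Locally Lipschitz maps increase neither dimension and send $\mathcal H^k$-null sets to $\mathcal H^k$-null sets.
- Taking the product of a nonempty set with a $j$-dimensional cube adds $j$ to either dimension.
- If every nonempty relatively open subset of a nonempty compact set $X$ has upper box dimension at least $p$, then $\dim_PX\ge p$.

**Theorem 2.1** (Ren [15]; for $n=2$, Orponen, Shmerkin and Wang [14]). *Let $1\le k\le n-1$, and let $X,Y\subseteq\mathbb R^n$ be nonempty Borel sets. If $X$ is not contained in a $k$-plane, then*
$$\sup_{x\in X}\dim_H\pi_x(Y\setminus\{x\})\ge\min\{\dim_HX,\dim_HY,k\}.$$

The theorem is often stated for sets of dimension at most $k$. The form above follows by passing to subsets.

**Theorem 2.2** (Orponen [13]). *Let $n\ge2$, and let $Y\subseteq\mathbb R^n$ be a Borel set with $\dim_HY>n-1$. The set of $x\in\mathbb R^n$ with $\mathcal H^{n-1}(\pi_x(Y\setminus\{x\}))=0$ has Hausdorff dimension at most $2(n-1)-\dim_HY$.*

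Let $K$ be closed. Two points $x,y\in K$ *see each other* if $[x,y]\subseteq K$. The pairs that see each other form a closed subset of $K\times K$.

**Lemma 2.3.** *Let $K$ be closed and $x\in K$.*

(i) *$x\in E(K)$ if and only if $(x,y)\cap K=\emptyset$ for some $y\in K\setminus\{x\}$.*

(ii) *If $y\in K$ does not see $x$, then $(x,y]$ meets $E(K)$. Hence, if no point of $Y\subseteq K$ sees $x$, then*
$$\pi_x(Y)\subseteq\pi_x(E(K)\setminus\{x\}).$$

*Proof.* If (1.1) fails for some $y$, an initial part of $(x,y)$ misses $K$. Replace $y$ by the first point of $K$ on $(x,y]$. The converse in (i) is clear. For (ii), take a component of $[x,y]\setminus K$. By (i), both of its endpoints lie in $E(K)$, and one of them lies in $(x,y]$. □

For a closed set $A$ and $s\ge0$, put
$$A^{[s]}:=\{y\in A:\ \dim_H(A\cap U)>s\text{ for every neighborhood }U\text{ of }y\}.$$

**Lemma 2.4.** *Let $A$ be closed with $\dim_HA>s$. Then $A^{[s]}$ is nonempty and closed, and each of its nonempty relatively open subsets has Hausdorff dimension greater than $s$. If $[x,y]\subseteq A$ for all $x,y\in A^{[s]}$, then $A^{[s]}$ is convex.*

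*Proof.* The set $A\setminus A^{[s]}$ is relatively open and is covered by countably many sets of dimension at most $s$. This gives the first assertions.

For the last one, let $x,y\in A^{[s]}$ and $0<t\le1$. The homothety $z\mapsto(1-t)x+tz$ maps $A^{[s]}$ into $A$. Every neighborhood of $(1-t)x+ty$ contains the image of a relative neighborhood of $y$ in $A^{[s]}$, and this image has dimension greater than $s$. So $(1-t)x+ty\in A^{[s]}$. □

Let $P_i$ denote the map that deletes the $i$-th coordinate.

**Lemma 2.5.** *If $k\ge2$ and $B\subseteq\mathbb R^k$, then $\dim_PB\le\frac{k}{k-1}\max_i\dim_PP_i(B)$.*

*Proof.* Let $b>\max_i\dim_PP_i(B)$. Cover each $P_i(B)$ by countably many bounded sets of upper box dimension less than $b$, and intersect their preimages. This covers $B$ by countably many bounded sets $B'$ with $\overline{\dim}_BP_i(B')<b$ for all $i$.

Suppose $B'$ meets $N$ cubes of a grid and $P_i(B')$ meets $N_i$ cubes of the projected grid. The Loomis–Whitney inequality [9] gives $N^{k-1}\le N_1\cdots N_k$. Hence $\overline{\dim}_BB'\le kb/(k-1)$. □

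## 3. Main results

The set $E(K)$ does not depend on the ambient space, so we may work in $\operatorname{aff}K$. When this is a line, the bounds say no more than $E(K)\neq\emptyset$. We therefore assume $\operatorname{aff}K=\mathbb R^n$ with $n\ge2$. The first step shows that convex pieces of $K$ make $E(K)$ large.

**Lemma 3.1.** *Let $K$ be closed and non-convex with $\operatorname{aff}K=\mathbb R^n$. Let $\ell$ be the largest dimension of a convex subset of $K$. Then $\mathcal H^{\min\{\ell,n-1\}}(E(K))>0$.*

*Proof.* Suppose first that $\ell<n$. Take a convex set $C\subseteq K$ of dimension $\ell$ and a point $x\in K\setminus\operatorname{aff}C$. If $x$ saw all of $C$, then $K$ would contain $\operatorname{co}(C\cup\{x\})$, which has dimension $\ell+1$. So the points of $C$ not seen by $x$ form a nonempty relatively open subset of $C$. Its image under $\pi_x$ has positive $\mathcal H^\ell$-measure, and Lemma 2.3 gives the result.

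Now let $\ell=n$. Suppose every $x\in K$ sees every $y\in\operatorname{int}K$. Then $(x,y]\subseteq\operatorname{int}K$ for all such pairs, so $\operatorname{int}K$ is dense in $K$. It follows that any two points of $K$ see each other, contrary to non-convexity. Thus some $x\in K$ sees no point of some open ball in $K$. The radial projection of that ball is open in the sphere, and Lemma 2.3 applies again. □

**Theorem 3.2.** *Let $K$ be closed and non-convex with $\operatorname{aff}K=\mathbb R^n$.*

(i) *We have $\dim_HE(K)\ge\min\{\dim_HK,\,n-1\}$.*

(ii) *If $\dim_HK>n-1$, then $\mathcal H^{n-1}(E(K))>0$.*

*Proof.* (i) Suppose not, and choose a non-integer $s$ with
$$\dim_HE(K)<s<\min\{\dim_HK,n-1\}.$$
Put $k:=\lceil s\rceil$, so that $1\le k\le n-1$. By Lemma 3.1,
$$K\text{ has no convex subset of dimension greater than }s. \tag{3.1}$$
By Lemma 2.3,
$$\dim_H\pi_x(Y)<s\quad\text{whenever }x\in K\text{ sees no point of }Y\subseteq K. \tag{3.2}$$

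We claim that
$$\dim_H(K\cap V)\le s\quad\text{for every }k\text{-plane }V. \tag{3.3}$$
Otherwise, put $Y:=(K\cap V)^{[s]}$ for an offending $V$, and let $x\in K\setminus V$. Such points exist because $k<n$. The points of $Y$ not seen by $x$ form a relatively open subset of $Y$, whose dimension is preserved by $\pi_x$. By Lemma 2.4 and (3.2), this subset is empty.

Consequently $K\setminus V$ is mapped into itself by $x\mapsto(1-t)x+ty$, for every $y\in Y$ and $0\le t<1$. Fix $x\in K\setminus V$. By induction on the number of terms, $K$ contains every convex combination of $x$ and points of $Y$ in which $x$ has positive weight. Letting that weight tend to zero gives $\operatorname{co}Y\subseteq K$. This contradicts (3.1), so (3.3) holds.

Next, suppose two points of $K^{[s]}$ do not see each other. They have relative neighborhoods $X'$ and $Y'$ in $K^{[s]}$ such that no point of $X'$ sees a point of $Y'$. These are disjoint Borel sets of dimension greater than $s$. By (3.3), $X'$ lies in no $k$-plane. Theorem 2.1 then gives $x\in X'$ with $\dim_H\pi_x(Y')>s$, contrary to (3.2).

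So any two points of $K^{[s]}$ see each other. By Lemma 2.4, $K^{[s]}$ is convex and has dimension greater than $s$. This contradicts (3.1).

(ii) Consider $K^{[n-1]}$. If any two of its points see each other, it is a convex set of dimension $n$, and Lemma 3.1 applies. Otherwise choose $X'$ and $Y'$ as above, now of dimension greater than $n-1$. By Theorem 2.2, some $x\in X'$ satisfies $\mathcal H^{n-1}(\pi_x(Y'))>0$. Lemma 2.3 completes the proof. □

For $\dim_HK\le n-1$ the theorem gives $\dim_HE(K)=\dim_HK$. Above that threshold, every value it allows occurs.

**Example 3.3.** Let $n-1<s\le n$ and $n-1\le e\le s$. Choose a compact set $C\subseteq[0,1]$ with $\dim_HC=s-n+1$. Choose a continuous $\varphi:[0,1]\to[2,3]$ whose graph has Hausdorff dimension $e-n+2$. (See [1] for values below $2$; the value $2$ is obtained by joining rescaled graphs.) With $Q:=[0,1]^{n-1}$, put
$$\Gamma:=\{(\varphi(z_1),z):z\in Q\},\qquad K:=(C\times Q)\cup\Gamma .$$
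Then $\dim_H\Gamma=e$ and $\dim_HK=s$.

The open segment from $(\varphi(z_1),z)$ to $(\max C,z)$ misses $K$, so $\Gamma\subseteq E(K)$. On the other hand, (1.1) holds at $(c,z)$ whenever $z\in\operatorname{int}Q$ and $c$ is a two-sided accumulation point of $C$. All but countably many points of $C$ are of this kind. The remaining points of $C\times Q$ therefore form a set of dimension at most $n-1$. Hence $\dim_HE(K)=e$. □

Theorem 3.2 does not hold merely because (1.1) is rare on thin sets. The next example uses sets of Erdős–Volkmann type [3].

**Example 3.4.** Let $0<\alpha<1$. Let $A$ consist of the sums $\sum_{i\ge1}a_i2^{-i}$, $a_i\in\{0,1\}$, in which $a_i=0$ whenever $\alpha j!<i\le j!$ for some $j$. Put $X:=A^n$. The free digits have lower density $\alpha$, so $\dim_HX\ge n\alpha$.

Every fixed rational combination $q_1X+\dots+q_rX$ is covered, for each $j$, by $O(2^{n\alpha j!})$ balls of radius $O(2^{-j!})$. It therefore has Hausdorff dimension at most $n\alpha$. Define
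$$K_0:=X,\qquad K_j:=K_{j-1}\cup\Big(\tfrac{j}{j+1}X+\tfrac1{j+1}K_{j-1}\Big),\qquad K:=\bigcup_jK_j .$$
The points added at step $j$ lie within $\sqrt n/(j+1)$ of $X$, so $K$ is compact. It spans $\mathbb R^n$ and has Hausdorff dimension $n\alpha<n$, so it is not convex. Condition (1.1) holds at every point of $X$, a subset of full Hausdorff dimension. □

We turn to packing dimension.

**Theorem 3.5.** *Let $K$ be closed and non-convex with $\operatorname{aff}K=\mathbb R^n$. Then*
$$\dim_PE(K)\ge\frac{n-1}{n}\dim_PK .$$

*Proof.* Put $e:=\dim_PE(K)$. We may assume $e<n-1$. Choose affinely independent points $x_0,\dots,x_n\in K$, with barycentric coordinates $\lambda_0,\dots,\lambda_n$. The half-spaces $\{\lambda_i>0\}$ cover $\mathbb R^n$. By symmetry, it is enough to show that $\dim_P(K\cap D)\le ne/(n-1)$ for $D:=\{\lambda_0>0\}$.

The map $T:=(\lambda_1/\lambda_0,\dots,\lambda_n/\lambda_0)$ is a diffeomorphism of $D$ onto $\{u:1+\sum_iu_i>0\}$. For $1\le i\le n$, it sends $[y,x_i)$ onto the ray $T(y)+\mathbb R_+\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. Put $K':=T(K\cap D)$ and $E':=T(E(K)\cap D)$. Then $K'$ is closed in $T(D)$. By Lemma 2.3(ii),
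$$v\in K',\quad v+\mathbb R_+\mathbf e_i\not\subseteq K'\quad\Longrightarrow\quad P_i(v)\in P_i(E'). \tag{3.4}$$

For $J\subseteq\{1,\dots,n\}$, let $\mathbb R_+^J$ be the cone generated by the $\mathbf e_i$ with $i\in J$. Given $u\in K'$, choose a maximal $J$ with $u+\mathbb R^J_+\subseteq K'$, and put $j:=|J|$. The set $T^{-1}(u+\mathbb R_+^J)$ is a convex subset of $K$ of dimension $j$. Lemma 3.1 therefore gives $j\le e<n-1$.

Write $u=(b,c)\in\mathbb R^{J^c}\times\mathbb R^J$, and let $i\notin J$. By maximality, some $v\in u+\mathbb R_+^J$ satisfies the hypothesis of (3.4). Such points $v$ form a relatively open subset of $u+\mathbb R_+^J$. Hence there is a $j$-dimensional cube $Q_i\subseteq\mathbb R^J$ with rational vertices (a point if $j=0$) such that
$$\{P_i(b)\}\times Q_i\subseteq P_i(E').$$

Sort the points $u\in K'$ into countably many classes according to the data $(J,(Q_i)_{i\notin J})$. Fix one class, and let $B$ be the set of its first components $b$. For $i\notin J$ we have $P_i(B)\times Q_i\subseteq P_i(E')$, so $\dim_PP_i(B)\le e-j$. Apply Lemma 2.5 in $\mathbb R^{J^c}$, whose dimension is $n-j\ge2$. The class lies in $B\times\mathbb R^J$, so its packing dimension is at most
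$$j+\frac{n-j}{n-j-1}(e-j)=e+\frac{e-j}{n-1-j}\le e+\frac e{n-1}.$$
The last inequality uses $e\le n-1$. Countable stability finishes the proof. □

The factor $(n-1)/n$ reflects a real loss, even for sets of small dimension.

**Theorem 3.6.** *Let $n\ge2$ and $0<p<n/2$. There is a compact non-convex set $K$ with $\operatorname{aff}K=\mathbb R^n$ and $\dim_PK=p$ such that*
$$\dim_PE(K)\le e(p):=\max\Big\{\frac{(n-1)p}{n},\ \frac{np}{2(n-p)}\Big\}<p .$$
*If $p\le n(n-2)/(2n-2)$, this set gives equality in Theorem 3.5.*

*Proof.* We build a compact set $X$ of packing dimension $p$ that grows near only one point at each scale. We then add sets of dimension at most $e(p)$ until (1.1) holds throughout $X$.

*Step 1: the set $X$.* Let $\mathcal R$ be the set of rational maps $\Phi$ from $(\mathbb R^n)^k$ to $\mathbb R^n$, $k\ge1$, that have rational coefficients and take their values in a hyperplane. This set is countable; enumerate it. Let $\operatorname{dom}\Phi$ be the open set on which $\Phi$ is regular.

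We define finite sets $X_1\subseteq X_2\subseteq\cdots$ in $\mathbb Q^n$, starting from $X_1:=\{0\}$. Given $X_m$, let $q_m$ be a common denominator for the entries of all Jacobians $D\Phi(a)$, where $\Phi$ is one of the first $m$ members of $\mathcal R$ and $a\in X_m^k\cap\operatorname{dom}\Phi$. Choose a rational $\delta_m>0$ so small that the numbers
$$r_m:=\delta_m^{1-p/n},\qquad N_m:=\lfloor\delta_m^{-p/n}\rfloor$$
satisfy
$$N_m\ge2,\qquad r_m\le r_{m-1}/2,\qquad |X_m|\,q_m\le r_m^{-1/m}, \tag{3.5}$$
where $r_0:=1$. Select a point $a_m\in X_m$, and put
$$G_m:=a_m+\delta_m\{0,\dots,N_m-1\}^n,\qquad X_{m+1}:=X_m\cup G_m .$$
Arrange the selections so that every point of $\bigcup_mX_m$ is selected infinitely often. Let $X$ be the closure of this union. It is compact, and each of its points lies within $2\sqrt n\,r_m$ of $X_m$.

Every neighborhood of a point of $X$ contains infinitely many of the grids $G_m$. Each $G_m$ is $\delta_m$-separated and has about $\delta_m^{-p}$ points. Hence $\dim_PX\ge p$.

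For the reverse inequality, let $r_{m+1}\le\rho<r_m$. Then $X$ lies within $2\sqrt n\rho$ of $X_m\cup G_m$, and $|X_m|\le\rho^{-1/m}$. If $\rho\ge\delta_m$, then $r_m/\rho\le\rho^{-p/n}$, so $O(\rho^{-p})$ balls of radius $\rho$ cover $G_m$. If $\rho<\delta_m$, then $|G_m|\le\rho^{-p}$. Thus $\dim_PX=\overline{\dim}_BX=p$.

*Step 2: cells are small.* A *cell* is a set $\Phi(\Omega)$, where $\Phi\in\mathcal R$ and $\Omega\subseteq X^k\cap\operatorname{dom}\Phi$ is a compact set of tuples with pairwise distinct entries. We show that
$$\overline{\dim}_B\Phi(\Omega)\le e(p). \tag{3.6}$$
Constants $C$ may depend on $\Phi$ and $\Omega$, but not on $m$ or $\rho$. On a fixed neighborhood of $\Omega$, the first two derivatives of $\Phi$ are bounded, and the entries of every tuple are at mutual distance at least some $\eta>0$.

Let $m$ be large and $r_{m+1}\le\rho<r_m$. Each $u\in\Omega$ lies within $C\rho$ of a tuple $w\in X_{m+1}^k$. Since $\operatorname{diam}G_m<\eta$, at most one entry of $w$ belongs to $G_m$. So $w$ is obtained from a tuple $a\in X_m^k$ by adding $\delta_mz$ to one entry, for some $z\in\{0,\dots,N_m-1\}^n$.

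Fix $a$ and the position $i$ of that entry, and let $\Gamma$ be the set of values of $\Phi$ obtained as $z$ varies. Then $\Phi(\Omega)$ lies within $C\rho$ of a union of at most $k|X_m|^k$ such sets $\Gamma$, each with $a$ within $Cr_m$ of $\Omega$. Every $\Gamma$ lies in a hyperplane and has diameter at most $Cr_m$. We count the balls of radius $C\rho$ needed to cover it. Note that $r_m^2<\delta_m$, because $p<n/2$.

- If $\rho\ge\delta_m$, the number is at most $C(r_m/\rho)^{n-1}\le C\rho^{-(n-1)p/n}$.
- If $r_m^2\le\rho<\delta_m$, Taylor's formula places $\Gamma$ within $C\rho$ of the points $\Phi(a)+\delta_mD_i\Phi(a)z$, where $D_i$ is the derivative in the $i$-th entry. These points lie in the same hyperplane, in a ball of radius $Cr_m$, and in the lattice $\Phi(a)+(\delta_m/q_m)\mathbb Z^n$. Their number is at most
$$C(q_mr_m/\delta_m)^{n-1}\le Cq_m^{n-1}\rho^{-(n-1)p/n}.$$
- If $\rho<r_m^2$, we use
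$$|\Gamma|\le\delta_m^{-p}=r_m^{-np/(n-p)}\le\rho^{-np/(2(n-p))}.$$

By (3.5), $|X_m|^kq_m^{n-1}\le\rho^{-(k+n)/m}$. Since $m\to\infty$ as $\rho\to0$, this proves (3.6).

*Step 3: meeting every segment.* Let $Z=\Phi(\Omega)$ be a cell, or let $Z=X$, with $k=1$, $\Omega=X$ and $\Phi$ the identity. Each pair $(x,y)\in X\times Z$ with $x\ne y$ can be written as $(u_i,\Phi(u))$ in one of two ways:

- $u\in\Omega$ and $i\le k$; or
- $u\in\Omega\times X$ has distinct entries and $i=k+1$, with $\Phi$ regarded as independent of the last entry.

For each $i$, the parameters $u$ of this kind with $u_i\ne\Phi(u)$ form a relatively open subset of a compact set. Write this subset as a countable union of compact sets $\Omega'$, and call each triple $(\Phi,\Omega',i)$ a *task* generated by $Z$.

We carry out a task with accuracy $\varepsilon>0$ as follows. For $u\in\Omega'$, choose an affine function $h$ with rational coefficients such that $h(u_i)<0<h(\Phi(u))$ and such that the point
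$$\Psi(u):=\frac{h(\Phi(u))\,u_i-h(u_i)\,\Phi(u)}{h(\Phi(u))-h(u_i)}$$
is at distance less than $\varepsilon$ from $u_i$. This is the point at which the open segment $(u_i,\Phi(u))$ crosses the hyperplane $\{h=0\}$. The formula defines a member $\Psi$ of $\mathcal R$, and the same $h$ works on a compact relative neighborhood of $u$ in $\Omega'$. By compactness we obtain finitely many cells. They lie within $\varepsilon$ of $X$, and their union meets $(u_i,\Phi(u))$ for every $u\in\Omega'$.

Start with the tasks generated by $X$, and add the tasks generated by each new cell. Only countably many arise, so they can be scheduled in a sequence in which every task is eventually carried out. Use accuracy $1/j$ at the $j$-th stage. Let $K$ be the union of $X$ and all the cells obtained.

For each $\varepsilon>0$, only finitely many of these cells leave the $\varepsilon$-neighborhood of $X$. So $K$ is compact. For $x\in X$ and $y\in K\setminus\{x\}$, the segment $(x,y)$ meets $K$. By Lemma 2.3(i), $E(K)$ is disjoint from $X$ and is therefore covered by the cells. Now (3.6) gives $\dim_PE(K)\le e(p)<p$ and $\dim_PK=p$. The set $K$ spans $\mathbb R^n$ and has dimension less than $n$, so it is not convex.

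Finally, $e(p)=(n-1)p/n$ exactly when $p\le n(n-2)/(2n-2)$. □

**Remark 3.7.** A spherical shell gives equality in Theorem 3.5 for $\dim_PK=n$, since $E(K)$ is then the inner sphere. In the plane, $e(p)=p/(2-p)$, so the factor $1/2$ is also asymptotically sharp as $p\to0$. We have not determined the best lower bound for $n(n-2)/(2n-2)<\dim_PK<n$.

We now return to (P). Let $S$ be its set of global minimizers. Then $M:=S\cap E(K)$ consists of the minimizers at which hypothesis (1.1) of [7] and [16, Theorem 3.8] fails.

**Corollary 3.8.** *Suppose that $S$ is non-convex and that $L_f(\bar x)$ is convex for $\bar x\in S$. Let $d$ be the dimension of $\operatorname{aff}S$. Then*
$$\dim_HM\ge\min\{\dim_HS,\,d-1\},\qquad\dim_PM\ge\frac{d-1}{d}\dim_PS .$$

*Proof.* The set $S=K\cap L_f(\bar x)$ is closed. An open segment with endpoints in $S$ lies in $L_f(\bar x)$, so it misses $K$ if it misses $S$. By Lemma 2.3(i), $E(S)\subseteq M$. Apply Theorems 3.2 and 3.5 to $S$ in $\operatorname{aff}S$. □

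The assumption on $L_f(\bar x)$ holds for quasiconvex $f$. It also holds when $L^<_f(\bar x)$ is convex with closure $L_f(\bar x)$, as in [16, Corollary 3.13]. Smoothness of the data does not improve the bounds.

**Example 3.9.** Let $S_0\subseteq\mathbb R^n$ be any nonempty closed set, and let $h\ge0$ be a $C^\infty$ function with zero set $S_0$. Consider, in $\mathbb R^{n+1}$, the problem
$$\min\ \tau\qquad\text{subject to}\qquad g(x,\tau):=h(x)-\tau\le0 .$$
Slater's condition holds, $\nabla g$ never vanishes, and the level sets of the objective are half-spaces. The solution set is $S_0\times\{0\}$. Since $\nabla h=0$ on $S_0$, every minimizer is a KKT point with multiplier $1$. Thus all hypotheses of [16, Theorem 3.8], except possibly (1.1), hold at every minimizer.

Let $x\in S_0$ and let $(y,\tau)$ be feasible. If $\tau>0$, then $h(x+t(y-x))=o(t)$ is at most $t\tau$ for small $t$. If $\tau=0$, then $y\in S_0$, and the requirement in (1.1) is the same as for $S_0$. Consequently
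$$M=E(S_0)\times\{0\}.$$
Each set constructed above is therefore the solution set of a smooth problem, with $E(S_0)$ as its set of missed minimizers. □

The table summarizes the results for closed non-convex sets $K$ spanning $\mathbb R^n$, $n\ge2$.

| Size of $K$ | Size of $E(K)$ |
|---|---|
| $\dim_HK=s\le n-1$ | $\dim_HE(K)=s$ |
| $\dim_HK=s>n-1$ | $\mathcal H^{n-1}(E(K))>0$, and $\dim_HE(K)$ can be any number in $[n-1,s]$ |
| $\dim_PK=p$ | $\dim_PE(K)\ge\frac{n-1}{n}p$, with equality possible for $0<p\le\frac{n(n-2)}{2n-2}$ and for $p=n$ |
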